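\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{A Short Proof of the Network-Independent Competitive Ratio\\
for Stochastic Network Speed Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic network speed scaling, Poisson streams of jobs are routed through servers of
adjustable speed, each visit to a server needs an independent exponential amount of work,
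and the cost is flow time plus energy. Khanna recently proved that, for power functions
$\gamma_vs^\alpha$ with $\alpha>1$, random routing with fixed speeds has a competitive ratio
of at most $\kappa(\alpha)\leqslant\max\{e,\alpha-1\}$ on every network, where $\kappa(2)$ is
the golden ratio. The benchmark is any policy which has long-run routing rates and keeps up
with its work. We give a shorter proof, with the same constant. The cost of a server at its
best fixed speed is a convex function of its load, so one supporting line compares it
directly with the cost of a competing policy. No auxiliary lower-bound function is needed,
and light and heavy loads are treated alike. The proof also identifies $\kappa(\alpha)$,
which Khanna computed numerically for $\alpha\neq2$, as the positive root of
$\kappa^\alpha=(\kappa+1)^{\alpha-1}$.
\end{abstract}

\section{Introduction}

A processor can save energy by slowing down, at the price of delaying its jobs. The theory
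of \emph{speed scaling}~\cite{YDS95} describes this with a convex function $P(s)$, the power
drawn at speed $s$, most often $P(s)=s^\alpha$. Following Albers and Fujiwara~\cite{AF07},
we charge an algorithm for the energy it uses and for the \emph{flow time}, which is the
total time that the jobs spend in the system.

In the network version, due to Vaze and Nair~\cite{VN19,VN20}, a job passes through several
servers, and the algorithm selects routes as well as speeds. We consider the
\emph{stochastic} setting, in which the arrival rates are known and costs are averaged over
time. An algorithm is \emph{$c$-competitive} if no competing policy is cheaper by more than
a factor $c$. For general networks, the ratio in~\cite{VN20} involves the lengths of the
routes. Khanna~\cite{Kha26} obtained a ratio which involves the power functions alone.

Khanna's proof has three steps. It first builds a function $F_v$ for each server $v$, linear
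below a critical speed and equal to $1+P_v$ above it, and shows by averaging over the busy
times that $F_v$ bounds the cost of any policy from below. It then expresses the cost of the
algorithm through a second function $G_v$, using Kelly's theorem. Finally, it estimates
$G_v/F_v$ on each side of the critical speed, once for general $\alpha$ and again for
$\alpha=2$. One may ask how much of this is needed.
\begin{center}
\emph{Can the cost of the algorithm be compared directly with the cost of a competing policy?}
\end{center}
We show that it can, and that the comparison takes a few lines.

\subsection{Our Results}

A policy is \emph{static} if it draws the routes independently from fixed distributions, and
each server works in first-come-first-served (FCFS) order at a fixed speed, switching off
when it is empty. The competitors are the \emph{admissible} policies of~\cite{Kha26}: those
which have long-run routing rates and process work as fast as it arrives
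(Section~\ref{sec:model}). We reprove the main theorem of~\cite{Kha26} in the following form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Lemma~\ref{lem:kappa}]
\label{thm:informal}
Consider any network and any finite sets of allowed routes, with Poisson arrivals,
independent exponential works of mean $1$, and power functions $P_v(s)=\gamma_vs^\alpha$,
$\alpha>1$. The cheapest static policy is $\kappa(\alpha)$-competitive against admissible
policies, where $\kappa(\alpha)$ is the unique positive solution of
\begin{equation}\label{eq:kappa}
\kappa=(1+1/\kappa)^{\alpha-1}\,.
\end{equation}
We have $\kappa(\alpha)\leqslant\max\{e,\alpha-1\}$ and $\kappa(2)=\varphi\defeq(1+\sqrt5)/2$.
For fixed $\alpha$, explicitly listed routes, and any $\varepsilon>0$, a static policy with
ratio at most $(1+\varepsilon)\kappa(\alpha)$ can be found in polynomial time.
\end{theorem}

Two remarks relate this statement to~\cite{Kha26}.
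\begin{enumerate}
\item Nothing is lost. Theorem~\ref{thm:main} allows general convex power functions, which
may differ between servers, and has the same constant as~\cite[Theorem~2]{Kha26}. Khanna's
algorithm is a static policy, so ours never costs more. The same argument also gives the
guarantee for his algorithm (Proposition~\ref{prop:khanna}).
\item Equation~\eqref{eq:kappa} explains the numerical values in~\cite[Appendix~A]{Kha26}.
For instance, $\kappa(1.5)\approx1.325$ solves $\kappa^3=\kappa+1$, and
$\kappa(3)\approx2.148$ solves $\kappa^3=(\kappa+1)^2$. It also gives
$\kappa(\alpha)\sim\alpha/\ln\alpha$ as $\alpha\to\infty$, whereas the upper bound proved
in~\cite{Kha26} is linear in $\alpha$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Stochastic speed scaling.} The closest work is~\cite{Kha26}. From it we take the
model, the function $G_v$, and the plan of combining a convex routing program with Kelly's
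theorem so as to argue one server at a time. The trial speed $(1+\delta)\rho$ at load $\rho$
also occurs there, for heavy loads, with $\delta=1/(\alpha-1)$~\cite[Lemma~4]{Kha26}; we use
$\delta=1/\kappa(\alpha)$ for all loads. Vaze and Nair~\cite{VN19,VN20} already derived lower
bounds from the convexity of the power and from the presence of a job at a working server.
Wierman, Andrew, and Tang~\cite{WAT09} studied the best fixed (\emph{gated static}) speed of
a single server. Our contribution is to apply convexity to $G_v$ itself.

\paragraph{Static versus dynamic control.} Comparing a dynamic policy with a static one
through its average rates and Jensen's inequality is a familiar method; see Besbes,
Elmachtoub, and Sun~\cite{BES19} for its use in pricing. The order $\alpha/\log\alpha$ also
appears in worst case speed scaling on unrelated machines, in the work of Devanur and
Huang~\cite{DH14}.

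\paragraph{Queueing networks.} As in~\cite{Kha26}, the cost of a static policy comes from
Kelly's theorem~\cite{Kel75,Kel79}. To keep the paper self-contained,
Appendix~\ref{app:kelly} gives the classical verification of the case we need.

\subsection{Proof Overview}

Take $P(s)=s^2$. A server with load $\rho$ and fixed speed $\mu>\rho$ costs
$\rho/(\mu-\rho)+\rho\mu$ per unit time. The best choice is $\mu=\rho+1$, which costs
$G(\rho)=\rho^2+2\rho$. Now watch a competing policy at this server. Whenever it processes
work at speed $s$, it holds a job, and so it pays at rate at least $1+s^2$. Since
$2s\leqslant\varphi+s^2/\varphi$,
\[
G(s)=s^2+2s\leqslant\varphi\,(1+s^2)\,.
\]
So at every instant, $\varphi$ times its cost is at least $G$ of its current processing
rate. This rate averages to at least its load $\rho$, and $G$ is convex and increasing, so
$\varphi$ times its average cost is at least $G(\rho)$. Hence the static policy which copies
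the routing rates of the competitor costs at most $\varphi$ times as much, and the cheapest
static policy can only do better.

\paragraph{Other power functions.} In general there is no formula for $G$, and none is
needed. We describe a server by the fraction $b$ of time for which it is busy, in place of
its speed. Its cost is then jointly convex in $\rho$ and $b$, so $G$ is convex. For
$P(s)=\gamma s^\alpha$ the cost is $\frac b{1-b}+b^{1-\alpha}P(\rho)$. Choosing $b$ so that
the two coefficients are equal gives $G\leqslant\kappa(\alpha)(1+P)$, and the argument above
applies unchanged.

\section{Preliminaries}

\paragraph{Servers and routes.} Each server $v$ in a finite set $V$ has a convex power
function $P_v:[0,\infty)\to[0,\infty)$ with $P_v(0)=0$ and $\lim_{s\to\infty}P_v(s)/s=\infty$.
Differentiability is not assumed. A \emph{route} $p$ is a nonempty finite sequence of
servers, and $m_p(v)\geqslant0$ counts the occurrences of $v$ in it.

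\paragraph{Convexity.} We use the following textbook properties; see~\cite[Chapter~3]{BV04}.

\begin{fact}\label{fact:convex}
Let $H:[0,\infty)\to[0,\infty)$ be convex with $H(0)=0$.
\begin{enumerate}
\item[(a)] $H$ is continuous, and for each $\rho\geqslant0$ there is a slope $y\geqslant0$
with $H(w)\geqslant H(\rho)+y(w-\rho)$ for all $w\geqslant0$.
\item[(b)] If $f\geqslant0$ is convex on an interval $I\subseteq(0,\infty)$, then
$\rho\mapsto\inf_{b\in I}\big(f(b)+bH(\rho/b)\big)$ is convex.
\end{enumerate}
\end{fact}

Part (b) holds because the perspective $bH(\rho/b)$ is jointly convex, and minimizing over
one variable preserves convexity in the other.

\section{Stochastic Network Speed Scaling}

\subsection{Model}\label{sec:model}

\begin{definition}[The model of~\cite{Kha26}]
There are finitely many \emph{flows}. The jobs of flow $i$ form a Poisson process of rate
$\lambda_i>0$. Each of them must be assigned a route from a finite nonempty set $\cP_i$, and
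then be served by the servers of that route in order. Every visit to a server requires an
exponential amount of work with mean $1$. All the arrival processes and works are independent.
\end{definition}

A policy controls the routes, the scheduling, and the speeds $s_v(t)\geqslant0$. The network
is empty at time $0$. At time $t$ it holds $N(t)$ jobs, of which $N_v(t)$ are at server $v$,
so $N\geqslant\sum_vN_v$. The cost of a policy $\pi$ is
\[
J(\pi)\defeq\limsup_{T\to\infty}\frac1T\int_0^T\Big(N(t)+\sum_vP_v\big(s_v(t)\big)\Big)dt\,.
\]
Let $\cX\defeq\{x\geqslant0:\sum_{p\in\cP_i}x_{i,p}=\lambda_i\text{ for all }i\}$ be the set
of \emph{routings}. A routing $x$ puts the \emph{load}
$\rho_v(x)\defeq\sum_{i,p}m_p(v)x_{i,p}$ on server $v$. We call $\pi$ \emph{admissible} if
the following two conditions hold almost surely.
\begin{itemize}
\item[(A1)] For all $i$ and $p\in\cP_i$, the number of jobs of flow $i$ which arrive by time
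$T$ and are assigned $p$, divided by $T$, has a limit $x^\pi_{i,p}$.
\item[(A2)] For all $v$, the rate $w_v(t)\defeq s_v(t)\ind\{N_v(t)\geqslant1\}$ satisfies
$\liminf_{T\to\infty}\frac1T\int_0^Tw_v(t)\,dt\geqslant\rho_v(x^\pi)$.
\end{itemize}
If $x^\pi\notin\cX$, then a positive fraction of the jobs never receive a route and never
leave. So almost surely, $J(\pi)<\infty$ implies $x^\pi\in\cX$.

\begin{definition}[Static policies]
Let $x\in\cX$, and let $b_v\in(0,1)$ for each server with $\rho_v(x)>0$. The \emph{static
policy} $(x,b)$ independently assigns each job of flow $i$ the route $p$ with probability
$x_{i,p}/\lambda_i$. A non-empty server $v$ works in FCFS order at speed $\rho_v(x)/b_v$,
and an empty server has speed $0$.
\end{definition}

\begin{fact}[Kelly~\cite{Kel75,Kel79}; proved in Appendix~\ref{app:kelly}]\label{fact:kelly}
Under the static policy $(x,b)$, at each server with $\rho_v(x)>0$, the time averages of
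$\ind\{N_v\geqslant1\}$ and of $N_v$ converge almost surely to $b_v$ and $b_v/(1-b_v)$,
respectively.
\end{fact}

A static policy is therefore admissible: (A1) is the strong law of large numbers, and $w_v$
has average $b_v\cdot\rho_v(x)/b_v=\rho_v(x)$. Its cost is almost surely
\begin{equation}\label{eq:static}
\sum_{v:\,\rho_v(x)>0}g_v\big(\rho_v(x),b_v\big)\,,\qquad\text{where}\quad
g_v(\rho,b)\defeq\frac b{1-b}+b\,P_v(\rho/b)\,.
\end{equation}

\subsection{A Lower Bound from a Supporting Line}

\begin{lemma}\label{lem:line}
Let $0<c<\infty$. For each $v$, let $H_v:[0,\infty)\to[0,\infty)$ be convex, with $H_v(0)=0$
and $H_v\leqslant c\,(1+P_v)$. Then every admissible policy $\pi$ satisfies, almost surely,
\[
c\cdot J(\pi)\geqslant\min_{x\in\cX}\sum_vH_v\big(\rho_v(x)\big)\,.
\]
\end{lemma}
\begin{proof}
We may assume that $J(\pi)<\infty$, so that $x^\pi\in\cX$. Let $y_v\geqslant0$ be the slope
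of a supporting line of $H_v$ at $\rho_v\defeq\rho_v(x^\pi)$ (Fact~\ref{fact:convex}(a)).
At every time $t$,
\[
c\,\Big(N_v(t)+P_v\big(s_v(t)\big)\Big)\ \geqslant\ H_v\big(w_v(t)\big)
\ \geqslant\ H_v(\rho_v)+y_v\big(w_v(t)-\rho_v\big)\,.
\]
The first inequality uses $H_v\leqslant c(1+P_v)$ when $N_v(t)\geqslant1$, and $H_v(0)=0$
when $N_v(t)=0$. By (A2), the time average of the last term has a nonnegative $\liminf$.
Summing over $v$ and averaging over time gives $c\cdot J(\pi)\geqslant\sum_vH_v(\rho_v)$.
\end{proof}

\subsection{The Algorithm}

For a server $v$ and $\rho\geqslant0$, define
\[
G_v(\rho)\defeq\inf_{0<b<1}g_v(\rho,b)\,,\qquad
\kappa_v\defeq\sup_{s>0}\frac{G_v(s)}{1+P_v(s)}\,,\qquad
\kappa^*\defeq\max_v\kappa_v\,.
\]
Then $G_v(0)=0$, and $G_v$ is convex by Fact~\ref{fact:convex}(b). For $\rho>0$ the infimum
is attained, because $g_v(\rho,\cdot)$ is continuous and tends to infinity at both ends of
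$(0,1)$. By~\eqref{eq:static}, Algorithm~\ref{alg:static} is the cheapest static policy.

\begin{algorithm}[h]
\caption{The cheapest static policy.}\label{alg:static}
\begin{algorithmic}[1]
\State Let $x$ minimize the convex function $\sum_vG_v(\rho_v(x))$ over $\cX$.
\State For each server with $\rho_v(x)>0$, let $b_v$ minimize $g_v(\rho_v(x),\cdot)$.
\State Run the static policy $(x,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that $\kappa^*<\infty$. Then Algorithm~\ref{alg:static} satisfies
$J(\ALG)\leqslant\kappa^*\cdot J(\pi)$ almost surely, for every admissible policy $\pi$.
\end{theorem}
\begin{proof}
By~\eqref{eq:static}, $J(\ALG)=\min_{x\in\cX}\sum_vG_v(\rho_v(x))$. Apply
Lemma~\ref{lem:line} with $H_v=G_v$ and $c=\kappa^*$.
\end{proof}

It remains to find the constant. As $\kappa$ runs over $(0,\infty)$, the left side
of~\eqref{eq:kappa} increases from $0$ to $\infty$ and the right side decreases, so there is
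exactly one solution $\kappa(\alpha)$.

\begin{lemma}\label{lem:kappa}
If $P_v(s)=\gamma s^\alpha$ with $\gamma>0$ and $\alpha>1$, then $\kappa_v=\kappa(\alpha)$.
Moreover, $\kappa(2)=\varphi$, $\kappa(\alpha)\leqslant\max\{e,\alpha-1\}$, and
$\kappa(\alpha)\sim\alpha/\ln\alpha$ as $\alpha\to\infty$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(\alpha)$ and take $b=\kappa/(\kappa+1)$. By~\eqref{eq:kappa}, for all $s>0$,
\[
G_v(s)\leqslant g_v(s,b)=\frac b{1-b}+b^{1-\alpha}P_v(s)=\kappa\,\big(1+P_v(s)\big)\,.
\]
Equality holds at the $s$ for which $(\alpha-1)b^{-\alpha}P_v(s)=(1-b)^{-2}$, since $b$ is
then a stationary point of the convex function $g_v(s,\cdot)$. Thus $\kappa_v=\kappa$.

For $\alpha=2$, equation~\eqref{eq:kappa} reads $\kappa^2=\kappa+1$, so $\kappa=\varphi$. In
general, taking logarithms in~\eqref{eq:kappa} and using
$\frac1{\kappa+1}\leqslant\ln(1+\frac1\kappa)\leqslant\frac1\kappa$ gives
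$\kappa\ln\kappa\leqslant\alpha-1\leqslant(\kappa+1)\ln\kappa$. The first inequality implies
$\kappa\leqslant\max\{e,\alpha-1\}$, and the two together give the asymptotics.
\end{proof}

In particular, if $P_v(s)=\gamma_vs^{\alpha_v}$, the ratio is at most
$\max_v\kappa(\alpha_v)$. For $P_v(s)=\gamma_vs^2$, the cost $g_v$ at speed $\mu=\rho/b$ is
$\rho/(\mu-\rho)+\gamma_v\rho\mu$, so Step~2 selects the speed $\rho+\gamma_v^{-1/2}$, as
in~\cite[Theorem~3]{Kha26}.

\paragraph{Running time.} Let $P_v(s)=\gamma_vs^\alpha$ with $\alpha$ fixed and
$\gamma_v,\lambda_i$ rational. As in~\cite{Kha26}, the routes are listed in the input, powers
can be evaluated efficiently, and we appeal to the ellipsoid method. This method minimizes
an $M$-Lipschitz convex function over a rational polytope to additive error $\eta$, in time
polynomial in the input size and $\log(M/\eta)$, provided that the function can be evaluated
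in time polynomial in the number of digits~\cite[Chapter~4]{GLS88}. Three observations let
us apply it to Step~1.
\begin{itemize}
\item The minimizer of $g_v(\rho,\cdot)$ solves $b^\alpha/(1-b)^2=(\alpha-1)P_v(\rho)$. The
left side is increasing, and the equation bounds $\log\frac1b$ and $\log\frac1{1-b}$ by a
polynomial in the bit lengths of $\rho$ and $\gamma_v$. So bisection evaluates this minimizer
and $G_v(\rho)$ efficiently.
\item All loads are at most $R\defeq L\sum_i\lambda_i$, where $L$ is the largest length of a
route. By convexity, $G_v$ is Lipschitz on $[0,R]$ with constant
$G_v(R+1)\leqslant\kappa(\alpha)(1+P_v(R+1))$.
\item With $\mu=\rho/b$, we have
$g_v(\rho,b)\geqslant\rho(1/\mu+\gamma_v\mu^{\alpha-1})\geqslant\rho\min\{1,\gamma_v\}$. So the
optimum is at least $\min\{1,\min_v\gamma_v\}\sum_i\lambda_i$, which converts additive errors
into relative ones.
\end{itemize}
Hence, in time polynomial in the input size and $\log(1/\varepsilon)$, we find a static
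policy whose cost~\eqref{eq:static} is at most $(1+\varepsilon)J(\ALG)$. This completes the
proof of Theorem~\ref{thm:informal}.

\subsection{The Routing Rule of Khanna has the Same Guarantee}

This subsection is not needed for the proof above; it matches our result with the formal
statements of~\cite{Kha26}. There, $F_v(0)\defeq0$ and
$F_v(\rho)\defeq\rho\min_{\sigma\geqslant\rho}(1+P_v(\sigma))/\sigma$ for $\rho>0$. The
algorithm, which we call $\ALG_F$, is Algorithm~\ref{alg:static} with $F_v$ in place of $G_v$
in Step~1, and the constant of server $v$ is defined as $\sup_{\rho>0}G_v(\rho)/F_v(\rho)$.

\begin{proposition}\label{prop:khanna}
For every server, $\sup_{\rho>0}G_v(\rho)/F_v(\rho)=\kappa_v$. If $\kappa^*<\infty$, then
$J(\ALG_F)\leqslant\kappa^*\cdot J(\pi)$ almost surely, for every admissible policy $\pi$.
\end{proposition}
\begin{proof}
Putting $b=\rho/\sigma$ gives $F_v(\rho)=\inf_{0<b\leqslant1}b\,(1+P_v(\rho/b))$. So $F_v$ is
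convex by Fact~\ref{fact:convex}(b), and $F_v\leqslant1+P_v$, which shows that the supremum
is at least $\kappa_v$. Conversely, since $G_v$ is convex and $G_v(0)=0$,
\[
G_v(\rho)\leqslant b\,G_v(\rho/b)\leqslant\kappa_v\,b\,\big(1+P_v(\rho/b)\big)
\qquad\text{for all }b\in(0,1]\,,
\]
so the supremum is at most $\kappa_v$. Now~\eqref{eq:static}, and Lemma~\ref{lem:line} with
$H_v=F_v$ and $c=1$, give
$J(\ALG_F)\leqslant\kappa^*\min_{x\in\cX}\sum_vF_v(\rho_v(x))\leqslant\kappa^*J(\pi)$.
\end{proof}

\section{Conclusion and Open Problems}

Once the cost of a static policy is known, Khanna's theorem follows from two properties of
the optimal static cost $G$ of one server: it is convex, and it is at most $\kappa(1+P)$.
The proof also shows where new ideas are needed for two of the questions raised
in~\cite{Kha26}.
\begin{enumerate}
\item \emph{Dynamic speeds.} Lemma~\ref{lem:line} charges a busy server for a single job,
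however long its queue is. Can a bound which accounts for waiting jobs, together with speeds
which react to the queues, give a network-independent ratio below $\kappa(\alpha)$?
\item \emph{Other models of work.} The distribution of the works enters our proof only
through Fact~\ref{fact:kelly}. For which dependent or non-exponential works does some
scheduling rule still achieve the cost~\eqref{eq:static}?
\end{enumerate}

\appendix
\section{Proof of Kelly's Formula}\label{app:kelly}

We verify Fact~\ref{fact:kelly} by checking the balance equations for Kelly's product
form~\cite{Kel75,Kel79}. Discard the pairs $(i,p)$ with $x_{i,p}=0$ and the servers with no
load, and let $\mu_v\defeq\rho_v(x)/b_v$. Give a job the label $(i,p,k)$ if it belongs to
flow $i$ and is at the $k$-th step of route $p$. A state $z$ lists the labels at each server
in FCFS order. The jobs of each pair $(i,p)$ arrive as an independent Poisson process of
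rate $x_{i,p}$, so the state is a Markov chain, which leaves $z$ at the bounded rate
\[
q(z)=\sum_{v\text{ non-empty in }z}\mu_v+\sum_{i,p}x_{i,p}\,.
\]
Let $\omega(z)$ be the product, over the jobs in $z$, of $x_{i,p}/\mu_v$, where $(i,p,k)$ is
the label of the job and $v$ is its server. The \emph{flux} of a transition is its rate times
the value of $\omega$ at its origin. The transitions into $z$ are the following.
\begin{enumerate}
\item For each non-empty server $v$, one transition appends the last job in the list of $v$,
with label $(i,p,k)$, say. Without this job, the state has weight $\omega(z)\mu_v/x_{i,p}$.
If $k=1$, the job arrives from outside at rate $x_{i,p}$. If $k>1$, it comes from the head of
the preceding server $u$ on its route (possibly $u=v$), where it contributes the factor
$x_{i,p}/\mu_u$ and finishes at rate $\mu_u$. Either way the flux is $\mu_v\,\omega(z)$.
\item For each pair $(i,p)$, one transition removes a finished job from the head of the last
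server $u$ of $p$. Its flux is $\omega(z)(x_{i,p}/\mu_u)\mu_u=x_{i,p}\,\omega(z)$.
\end{enumerate}
The fluxes add up to $q(z)\omega(z)$, so $\omega$ is invariant. The chain is irreducible:
service completions lead from any state to the empty one, and every state is reachable from
the empty one, since undoing a transition of the first kind lowers the sum of the indices $k$.

The factors of all the labels which can occur at $v$ add up to $\rho_v(x)/\mu_v=b_v<1$. So
the states with queue lengths $(n_v)_v$ have total weight $\prod_vb_v^{n_v}$, and $\omega$
can be normalized to a stationary distribution, under which $\Pr[N_v=n]=(1-b_v)b_v^n$. This
gives $\Pr[N_v\geqslant1]=b_v$ and $\mathbb{E}[N_v]=b_v/(1-b_v)$. Fact~\ref{fact:kelly} now
follows from the ergodic theorem~\cite[Chapter~8]{Bre99}: in an irreducible chain with
bounded rates and a stationary distribution, the time average of any integrable function
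converges almost surely to its stationary mean, from every initial state. \qed

\end{document}
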